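# How negative Hessian eigenvalues reveal the shape of a minimal valley

Claude

*Autonomous unpublished manuscript*

## Abstract

When training is noisy, the Hessian near a valley of minima has small negative eigenvalues. Wei and Schwab (2019) predicted that their average size is proportional to the training loss. We ask which losses can obey this linear law. For isotropic noise and any real-analytic loss, with arbitrary singularities, we show that the law forces the valley to be an affine subspace near almost every point that the noise selects. If the valley is bounded and has no isolated points, the law fails by a power of the loss. We give the sharp exponent, which is $1/2$ for every quartic loss. We also treat SGD noise at regular minima, and show that where the linear law holds, its slope limits how fast SGD can decrease the Hessian trace.

## 1 Introduction

The minima of an overparameterized network form valleys, and noise keeps the parameters slightly above the valley floor. The Hessian there has a few large eigenvalues and many small ones, some of them negative (Sagun et al., 2017; Ghorbani et al., 2019). Wei and Schwab (2019) explained how noise changes the large eigenvalues, and this effect is now well understood on smooth valleys (Li et al., 2022; Shalova et al., 2024). They also predicted that the negative eigenvalues are on average proportional to the training loss, and found a linear fit on a small MNIST network. We call this prediction the *linear law*. It was derived from a normal form in which the valley is straight. Is straightness a convenience, or does the law require it?

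Existing results do not decide this. The random matrix model of Pennington and Bahri (2017) has an indefinite part whose size is the square root of the loss. Richards and Kuzborskij (2021) prove a square-root upper bound for shallow networks. Taheri and Thrampoulidis (2024) prove a linear upper bound for the logistic loss, and deduce that the loss is nearly quasi-convex on short segments. Kühn and Rosenow (2026) trace the small eigenvalues to approximate symmetries. In the opposite direction, Liu et al. (2022) show under a nondegeneracy condition that nonconvex points exist in every neighborhood of a minimum. They do not estimate how much nonconvexity the noise sees. Moreover, isotropic noise favors the most singular minima (Watanabe, 2009; Larsson, 2026), where a quadratic expansion of the loss is not available.

In this paper we prove a lower bound on the average negative curvature of an arbitrary analytic loss. It is expressed through the distance over which points of low loss are line connected, the property that Wei and Schwab test when they trace out their valleys. We deduce that the linear law forces a flat valley, and we find the sharp rate at which it fails on bounded valleys. We then turn to other noise structures, to the evolution of the trace, and to neural networks.

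## 2 Main Theorem

Let $L:\mathbb R^N\to[0,\infty)$ be real-analytic and not identically zero. The minimal value has been subtracted, so $L$ is the excess loss. Fix a closed ball $K$, and suppose that the valley
$$\mathcal M=\{w\in K:L(w)=0\}$$
is nonempty. Let $\mathcal N(w)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2L(w)$. We write
$$A_a=\{w\in K:L(w)\le a\},\qquad b(x,y)=\max_{t\in[0,1]}L((1-t)x+ty).$$

Analyticity gives the following two properties, which are proved in Appendix A.

**Lemma 1.**

(i) *There is a constant $C_1$ such that, for all $x,y\in K$, the function $g(t)=L((1-t)x+ty)$ satisfies $\max_{[0,1]}|g''|\le C_1\max_{[0,1]}g$.*

(ii) *$\mathcal M$ has finitely many path components. For each $\delta>0$ there is $\delta'>0$ with the following property. If $a\le\delta'$, $x\in A_a$, $y\in\mathcal M$ and $|x-y|\le\delta'$, then a path in $A_a$ joins $x$ to $y$ and stays within distance $\delta$ of $x$.*

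Next we recall the stationary state. Gradient flow with isotropic noise of temperature $\tau$, reflected at $\partial K$, has the stationary law
$$\mu_\tau(dw)=Z_\tau^{-1}e^{-L(w)/\tau}\,\mathbf 1_K(w)\,dw .$$
We denote its averages by $\langle\cdot\rangle_\tau$. As $\tau\to0$, one has $Z_\tau\sim C\tau^{\alpha}(\log 1/\tau)^{q}$ for some $C,\alpha>0$ and $q\ge0$ (Watanabe, 2009, Chapter 7). Since $\log Z_\tau$ is convex in $1/\tau$, it follows that
$$\langle L\rangle_\tau/\tau\to\alpha. \tag{1}$$

Call $x\in\mathcal M$ *flat* if $\mathcal M$ coincides with an affine subspace in some neighborhood of $x$. Isolated minima count as flat.

**Theorem 1.** *Suppose that $\langle\mathcal N\rangle_\tau\le C\langle L\rangle_\tau$ along a sequence $\tau\to0$ on which $\mu_\tau$ converges weakly to $\mu_0$. Then $\mu_0$-almost every point is flat. Near each flat point, $\mu_0$ is absolutely continuous with respect to Lebesgue measure on the affine subspace.*

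*In particular, if $\mathcal M$ has no flat points, then $\langle\mathcal N\rangle_\tau/\langle L\rangle_\tau\to\infty$.*

Thus the straight valley from which the linear law was derived can be recovered from the law itself. The theorem also excludes noise that concentrates at a crossing, a cusp or any other singular point of $\mathcal M$.

For bounded valleys, such as those produced by weight decay, we can say how badly the law fails. Let $d$ be the largest order to which $L$ vanishes along a line through a point of $\mathcal M$.

**Theorem 2.** *Suppose that $\mathcal M$ lies in the interior of $K$ and has no isolated points. Then $d<\infty$, and there are $c,C>0$ such that, for all small $\tau$,*
$$c\,\langle L\rangle_\tau^{\,1-2/d}\;\le\;\langle\mathcal N\rangle_\tau\;\le\;C\,\langle L\rangle_\tau^{\,1/2}.$$
*If $L$ is a polynomial, then $d\le\deg L$. In particular, $\langle\mathcal N\rangle_\tau\asymp\langle L\rangle_\tau^{1/2}$ when $L$ is quartic.*

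Section 4.2 shows that the lower exponent is attained for every $d$ divisible by four.

### 2.1 Scope of the Assumptions

**The valley.** We do not assume that $\mathcal M$ is a manifold, that the Hessian has constant rank on it, or that the loss grows quadratically away from it.

**The loss.** Networks built from polynomial, tanh, GELU or softmax layers have analytic squared and cross-entropy losses. Smoothness alone is not enough for Theorem 2, since a smooth convex loss can vanish on a segment and has $\mathcal N=0$. Section 4.3 gives a result for $C^2$ losses.

**The noise.** Theorems 1 and 2 concern isotropic noise. We treat SGD noise in Section 3, but only at regular minima. These are all small-noise statements for a fixed loss, so they do not exclude an approximately linear fit over a finite range of losses.

### 2.2 Negative Curvature and Line Connectedness

For $x\in A_a$, define
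$$r_a(x)=\min\{|y-x|:\ y\in A_a,\ b(x,y)=2a\},$$
with $r_a(x)=\infty$ if there is no such $y$. This is the length of the shortest segment that starts at $x$, ends at low loss, and climbs to twice the threshold in between. Since $b(x,x)\le a$, the intermediate value theorem gives:

$(\ast)$ If a path in $A_a$ joins $x$ to $y$ and all its points are at distance less than $r_a(x)$ from $x$, then $b(x,y)<2a$.

Both theorems rest on the following inequality.

**Proposition 3.** *There is $c>0$ such that, for every $a>0$,*
$$\int_{A_{2a}}\mathcal N(w)\,dw\;\ge\;c\,a\int_{A_a}\frac{dx}{r_a(x)^2}.$$
*If $L$ is a polynomial, $c$ depends only on $N$ and $\deg L$.*

Each segment in the definition of $r_a$ must pass through negative curvature. The danger is that all the segments do so inside one set of tiny volume. We exclude this by an idea that Katz and Rogers (2018) used for the Kakeya problem: the Jacobian of a family of segments is a polynomial in the position along the segment, and tameness bounds the number of overlaps.

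*Proof.* We use the facts about definable sets listed in Appendix A. Where $r_a(x)<\infty$, let $y_a(x)$ be the lexicographically first minimizer, and put $v(x)=y_a(x)-x$. This is a definable function of $(a,x)$. Let $U_a$ be the open set on which $v$ is defined and $C^1$ in $x$. It differs from $\{x\in A_a:r_a(x)<\infty\}$ by a null set.

For $t\in[0,1]$, consider
$$\Psi_t(x)=x+t\,v(x),\qquad J_x(t)=\det(I+t\,Dv(x)).$$
The map $\Psi_t$ sends $U_a$ into $A_{2a}$. By the inverse function theorem, the set
$$\{x\in U_a:\Psi_t(x)=w,\ J_x(t)\ne0\}$$
is discrete. These sets form a definable family, so each has at most $m$ points, with $m$ independent of $(a,t,w)$. The area formula gives
$$m\int_{A_{2a}}\mathcal N(w)\,dw\;\ge\;\int_{U_a}\mathcal N(\Psi_t(x))\,|J_x(t)|\,dx. \tag{2}$$

Now fix $x\in U_a$, and let $g(t)=L(\Psi_t(x))$. Write $g''_-=\max(-g'',0)$. Since $g''=v^{\mathrm T}(\nabla^2L)v$ and $|v|=r_a(x)$,
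$$\mathcal N(\Psi_t(x))\ge g''_-(t)/r_a(x)^2. \tag{3}$$
We have $g(0),g(1)\le a$, and $g$ attains its maximum $2a$ at some $t_*\in(0,1)$. So $g'\ge a/t_*$ somewhere before $t_*$, and $g'\le-a/(1-t_*)$ somewhere after it. Hence $\int_0^1g''_-\,dt\ge4a$. Lemma 1(i) also gives $g''_-\le2aC_1$.

The function $J_x$ is a polynomial of degree at most $N$ with $J_x(0)=1$. The Remez inequality states that, for measurable $E\subset[0,1]$,
$$\max_{[0,1]}|J_x|\le(4/|E|)^N\sup_E|J_x|.$$
With $\varepsilon=(4C_1)^{-N}$, the set $\{t:|J_x(t)|\le\varepsilon\}$ therefore has length at most $1/C_1$. It carries at most $2a$ of the integral of $g''_-$, so
$$\int_0^1g''_-(t)\,|J_x(t)|\,dt\ge2a\varepsilon. \tag{4}$$
Integrating (2) over $t$ and inserting (3) and (4) proves the inequality with $c=2\varepsilon/m$.

For polynomials, Markov's inequality bounds $C_1$ in terms of the degree. Treating the coefficients of $L$ and the ball $K$ as further parameters of the family bounds $m$ in terms of $N$ and the degree. ∎

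Take $a=s\tau$ for a fixed $s>0$. On $A_{2s\tau}$ the density of $\mu_\tau$ lies between $e^{-2s}/Z_\tau$ and $1/Z_\tau$. Proposition 3 therefore gives
$$\langle\mathcal N\rangle_\tau\;\ge\;c\,s\,e^{-2s}\,\tau\,\big\langle r_{s\tau}^{-2}\,\mathbf 1_{A_{s\tau}}\big\rangle_\tau. \tag{5}$$

### 2.3 Proof of Theorem 1

*Proof.* All limits are taken along the given sequence. Fix $\varepsilon>0$. By (1) and Markov's inequality, we can choose $s$ so that $\mu_\tau(A_{s\tau})\ge1-\varepsilon/2$ for small $\tau$. By hypothesis $\langle\mathcal N\rangle_\tau=O(\tau)$. So (5) gives a $\delta>0$, independent of $\tau$, for which
$$G_\tau=\{x\in A_{s\tau}:r_{s\tau}(x)>\delta\}$$
has $\mu_\tau(G_\tau)\ge1-\varepsilon$. Let $\delta'$ be as in Lemma 1(ii). Combining that lemma with $(\ast)$, we find for small $\tau$ that
$$b(x,y)<2s\tau\quad\text{whenever } x\in G_\tau,\ y\in\mathcal M,\ |x-y|\le\delta'. \tag{6}$$
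Pass to a subsequence on which the restriction of $\mu_\tau$ to $G_\tau$ converges weakly to a measure $\nu$. Then $\nu\le\mu_0$, and $\nu$ has mass at least $1-\varepsilon$ and is supported in $\mathcal M$.

*The valley is locally star-shaped.* Every $x\in\operatorname{supp}\nu$ is a limit of points of $G_\tau$. By (6),
$$[x,y]\subset\mathcal M\quad\text{for all } y\in\mathcal M \text{ with } |x-y|<\delta'. \tag{7}$$

*The noise does not concentrate on thin sets.* Let $B$ be an open ball of diameter at most $\delta'$ that meets $\mathcal M$, and let $y\in\mathcal M\cap B$. By (6), the map $x\mapsto(x+y)/2$ sends $G_\tau\cap B$ into $A_{2s\tau}$. For continuous $\varphi\ge0$, a change of variables gives
$$\int_{G_\tau\cap B}\varphi\Big(\frac{x+y}2\Big)\,d\mu_\tau(x)\le\frac{2^N}{Z_\tau}\int_{A_{2s\tau}}\varphi(w)\,dw\le2^Ne^{2s}\int\varphi\,d\mu_\tau .$$
Since $B$ is open, the inequality passes to the limit. Hence, for every Borel set $E\subset B$,
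$$\nu(E)\le2^Ne^{2s}\,\mu_0\big(\tfrac12(E+y)\big). \tag{8}$$

Let $k=\dim(\mathcal M\cap B)$, and let $\mathcal H^k$ denote Hausdorff measure. Choose a compact set $\Gamma\subset\mathcal M\cap B$ with $0<\mathcal H^k(\Gamma)<\infty$. If $\mathcal H^k(E)=0$, Fubini's theorem gives
$$\int_\Gamma\mu_0\big(\tfrac12(E+y)\big)\,d\mathcal H^k(y)=\int\mathcal H^k\big(\Gamma\cap(2z-E)\big)\,d\mu_0(z)=0.$$
Together with (8), this shows that $\nu(E)=0$. So $\nu$ is absolutely continuous with respect to $\mathcal H^k$ on $B$.

*Conclusion.* Outside a set of dimension less than $k$, the set $\mathcal M\cap B$ is locally a $k$-dimensional $C^1$ submanifold. Hence $\nu$-almost every $x\in B$ is such a manifold point and lies in $\operatorname{supp}\nu$. By (7), all points of $\mathcal M$ near $x$ lie in the tangent plane at $x$. This plane also has dimension $k$, so it coincides with $\mathcal M$ near $x$. Thus $x$ is flat.

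Both conclusions of the theorem therefore hold for $\nu$. Since $\mu_0-\nu$ has mass at most $\varepsilon$ and $\varepsilon$ is arbitrary, they hold for $\mu_0$. The last assertion follows because every sequence of measures $\mu_\tau$ has a weakly convergent subsequence. ∎

### 2.4 Proof of Theorem 2

*Proof.* Suppose $L$ vanished to infinite order along a line at a point of $\mathcal M$. It would then vanish on the whole line, and $\mathcal M$ would meet $\partial K$. So the order of vanishing at $x$ in direction $e$ is finite for each $x\in K$ and each unit vector $e$. It is upper semicontinuous in $(x,e)$, so $d<\infty$. For a polynomial, a finite order is at most the degree.

By compactness, $\max_{0\le j\le d}|\partial_e^jL(x)|$ is bounded below by a positive constant. The Taylor polynomial of degree $d$ of $t\mapsto L(x+te)$ thus has maximum modulus at least a constant times $\ell^d$ on $[0,\ell]$, for $\ell\le1$. The remainder is $O(\ell^{d+1})$. Hence there are $c_2,\ell_0>0$ with
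$$b(x,y)\ge c_2|x-y|^d\quad\text{for }x,y\in K,\ |x-y|\le\ell_0. \tag{9}$$

Each of the finitely many path components of $\mathcal M$ has positive diameter. For small $a$, every $x\in A_a$ is close to $\mathcal M$. By Lemma 1(ii), it is joined within $A_a$ to $\mathcal M$, and so to a point whose distance from $x$ exceeds a fixed constant. Stop this path when it first reaches distance $\ell=(3a/c_2)^{1/d}$ from $x$. Its endpoint $y$ has $b(x,y)\ge3a$ by (9). So $(\ast)$ gives
$$r_a(x)\le(3a/c_2)^{1/d}\quad\text{for every }x\in A_a.$$
Choose $s$ with $\mu_\tau(A_{s\tau})\ge1/2$ for small $\tau$. Then (5) and (1) give the lower bound.

For the upper bound, let $w\in K$ with $L(w)>0$, let $e$ be a unit vector, and put $h=L(w)^{1/4}$. Then
$$0\le L(w+he)+L(w-he)\le2L(w)+h^2\,\partial_e^2L(w)+Ch^4 .$$
Thus $\mathcal N\le C'\sqrt L$ on $K$, and Jensen's inequality finishes the proof. ∎

## 3 Negative Eigenvalues under Other Noise Structures

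We now drop the ball $K$ and work near one minimum $x$. Call $x$ *regular* if $L$ is smooth near $x$, the nearby minima form a submanifold, and the Hessian at $x$ is positive definite on the normal space. Let $H$ be this normal block. Let $\mathrm{II}$ be the second fundamental form of the valley. For a normal vector $\zeta$, define the symmetric operator $S_\zeta$ on the tangent space by $u^{\mathrm T}S_\zeta u=\zeta^{\mathrm T}\mathrm{II}(u,u)$.

We adopt the timescale separation of Wei and Schwab, in which the normal coordinates are stationary while $x$ is held fixed. Thus
$$w=x+\sqrt\tau\,\xi,$$
where $\xi$ is a centered Gaussian normal vector with covariance $\Sigma\succ0$, conditioned so that $w$ stays in a small fixed ball around $x$. Their SGD noise has $\Sigma=I$. Their noise designed to decrease a spectral function $f$ has $\Sigma=\operatorname{diag}(\partial f/\partial\lambda_i)$. In every case
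$$\langle L\rangle=\tfrac\tau2\operatorname{tr}(H\Sigma)+o(\tau).$$
For a symmetric matrix $A$, write $\operatorname{tr}A_-$ for the total size of its negative eigenvalues, and $\|A\|_*$ for its nuclear norm.

**Theorem 4.** *Let $x$ be regular.*

(a) *We have $\langle\mathcal N\rangle=\frac12\sqrt\tau\;\mathbb E\|S_{H\xi}\|_*+O(\tau)$. The coefficient of $\sqrt\tau$ is positive exactly when $\mathrm{II}\ne0$ at $x$.*

(b) *If the valley is flat at $x$, then $\langle\mathcal N\rangle=\tau\,\mathbb E\operatorname{tr}(Q_\xi)_-+O(\tau^{3/2})$, where for tangent vectors $u$*
$$u^{\mathrm T}Q_\xi u=\tfrac12\,\xi^{\mathrm T}\big(\partial_u^2H-2\,\partial_uH\,H^{-1}\partial_uH\big)\xi .$$

*Proof.* Let $\zeta$ be a small normal vector. Write $\nabla^2L(x+\zeta)$ in tangent and normal blocks $A$, $B$, $D$, with $B=O(|\zeta|)$ and $D=H+O(|\zeta|)$. A congruence by a matrix $I+O(|\zeta|)$ turns it into $\operatorname{diag}(A-BD^{-1}B^{\mathrm T},D)$. By the min–max principle,
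$$\mathcal N(x+\zeta)=(1+O(|\zeta|))\operatorname{tr}(A-BD^{-1}B^{\mathrm T})_- . \tag{10}$$

Differentiate $\nabla L=0$ twice along a curve of minima with velocity $u$. This gives $\nabla^3L(x)[\zeta,u,u]=-(H\zeta)^{\mathrm T}\mathrm{II}(u,u)$. The Schur complement in (10) is therefore $-S_{H\zeta}+O(|\zeta|^2)$. Put $\zeta=\sqrt\tau\xi$ and use the symmetry $\xi\mapsto-\xi$ to obtain the formula in (a). Since $H\xi$ has full support in the normal space, the coefficient vanishes only if $\mathrm{II}=0$.

In the flat case, $L(x'+\zeta)=\frac12\zeta^{\mathrm T}H(x')\zeta+O(|\zeta|^3)$ for $x'$ in the valley. So
$$u^{\mathrm T}Au=\tfrac12\zeta^{\mathrm T}(\partial_u^2H)\zeta+O(|\zeta|^3),\qquad B^{\mathrm T}u=(\partial_uH)\zeta+O(|\zeta|^2).$$
The Schur complement is $Q_\zeta+O(|\zeta|^3)$, which gives (b). ∎

Part (b) recovers the linear law and is a converse to Theorem 1 for regular valleys. The calculation of Wei and Schwab keeps only the first term of $Q_\xi$. The second term is always negative semidefinite, and it involves the same derivatives of $H$ that drive the trace downward. This links the two effects.

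**Corollary 4.1.** *Suppose that the minima form an affine subspace and are all regular. Suppose that, under SGD noise, $\lim_{\tau\to0}\langle\mathcal N\rangle/\langle L\rangle\le c$ at each of them. Then along the valley*
$$|\nabla\operatorname{tr}H|\le\sqrt c\,\operatorname{tr}H .$$
*Equality holds for $L(\theta_1,\theta_2)=\frac12e^{\sqrt c\,\theta_2}\theta_1^2$.*

*Proof.* Restrict $H$ to a line of minima with unit direction $u$, and let $h=\operatorname{tr}H$. Theorem 4(b) with $\Sigma=I$ gives
$$\tfrac12ch\ge-\mathbb E\,u^{\mathrm T}Q_\xi u=-\tfrac12h''+\operatorname{tr}(H'H^{-1}H').$$
By Cauchy–Schwarz, $\operatorname{tr}(H'H^{-1}H')\ge h'^2/h$. So $p=h'/h$ satisfies $p'\ge p^2-c$ on the whole line. If $p>\sqrt c$ somewhere, $p$ blows up at a finite distance forward. If $p<-\sqrt c$ somewhere, it blows up at a finite distance backward. Hence $|p|\le\sqrt c$.

In the example, $Q_\xi=-\frac c2H\xi^2$ and $p=\sqrt c$. ∎

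To leading order, Wei and Schwab find that one SGD step of size $\eta$ changes the trace on average by $-\frac12\eta\tau|\nabla\operatorname{tr}H|^2$. Corollary 4.1 shows that this is at most a fraction $c\,\eta\langle L\rangle$ of the trace. In particular, a flat valley on which the linear law has slope zero cannot be flattened by SGD at this order.

## 4 Extended Analysis and Examples

### 4.1 Neural Networks

**Weight decay.** Consider a two-layer linear network of width at least two, with loss
$$\tfrac12|\mathcal A(W_2W_1)-y|^2+\tfrac\gamma2\big(\|W_1\|_F^2+\|W_2\|_F^2\big),\qquad\gamma>0.$$
Here $\mathcal A$ is any linear map, so regression, matrix sensing and matrix completion are included. Suppose that the origin is not a minimum. Rotations of the hidden layer move every other point, so the valley is bounded and has no isolated points.

The loss is quartic. Taking $K$ large enough, Theorem 2 gives $\langle\mathcal N\rangle_\tau\asymp\langle L\rangle_\tau^{1/2}$ for every such data set. This includes the values of $\gamma$ at which the minima are not regular. At depth $D$, the same argument gives $\langle\mathcal N\rangle_\tau\ge c\langle L\rangle_\tau^{1-1/D}$.

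**Interpolation with analytic features.** Let $F(\beta,\theta)=\Phi(\theta)\beta\in\mathbb R^n$ list the outputs on $n$ samples, and let $L=\frac12|F-y|^2$. Suppose that $\Phi$ is analytic, has rank $n$ somewhere, and has smaller rank at some $\theta_0$, such as the zero weights. We claim that, for almost every $y$, all minima are regular and $\mathrm{II}\ne0$ on a dense open subset of the valley. Theorem 4(a) then gives a square-root law at those points for every $\Sigma\succ0$.

Almost every $y$ has three properties:

- It is a regular value of $F$, by Sard's theorem.
- It is outside the range of $\Phi(\theta_0)$.
- The points with $\operatorname{rank}\Phi=n$ are dense in $F^{-1}(y)$. This follows from the coarea formula, because the other points form a null set in $\mathbb R^N$.

Suppose $\mathrm{II}$ vanished on a connected open piece of the valley. That piece would lie in an affine subspace $V$ of the same dimension, and $F=y$ on all of $V$ by analyticity. At a point of the piece where $\operatorname{rank}\Phi=n$, any change of $\theta$ can be compensated to first order by a change of $\beta$. So $V$ projects onto the whole $\theta$-space. It then contains a point $(\beta,\theta_0)$, which contradicts the second property.

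**ReLU networks.** Take a network without biases, with squared loss and labels $y\ne0$. Let $x$ be an interpolating minimum at which no preactivation vanishes and the output Jacobian $DF$ is onto. Scaling the first layer by $e^t$ and the last by $e^{-t}$ gives a curve of minima $x(t)$. By homogeneity, $DF\,\ddot x(0)=2y\ne0$. So $\ddot x(0)$ is not tangent to the valley, and $\mathrm{II}\neq0$. Theorem 4(a) again gives a square-root law.

### 4.2 Two Toy Models

The first model shows that Theorem 2 is sharp. Let $N\ge2$, let $d$ be divisible by four, and put $L=\rho^{d/2}$ with $\rho=|w|^2-1$. The largest order of vanishing is $d$, attained along tangent lines of the sphere. The Hessian is
$$d\,\rho^{d/2-1}I+d(d-2)\,\rho^{d/2-2}\,ww^{\mathrm T}.$$
Just inside the sphere, $\mathcal N=(N-1)\,d\,L^{1-2/d}$. Outside it, $\mathcal N=0$. Hence $\langle\mathcal N\rangle_\tau\asymp\langle L\rangle_\tau^{1-2/d}$.

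The second model shows that "almost every" in Theorem 1 cannot be replaced by "every". Take the widening valley $L=\frac12v^2|u|^2$ of Orvieto et al. (2022), with $v\in\mathbb R$, $u\in\mathbb R^k$ and $k\ge4$, on the unit ball. Almost everywhere the Hessian has exactly one negative eigenvalue. It comes from a $2\times2$ block with diagonal $(v^2,|u|^2)$ and determinant $-3v^2|u|^2$, so $cL\le\mathcal N\le3v^2$. We have $Z_\tau\ge c\sqrt\tau$, and
$$\int_K\mathcal N e^{-L/\tau}\,dw\le C\tau^{3/2}\int_{|u|\le1}|u|^{-3}\,du\le C'\tau^{3/2}.$$
Thus $\langle\mathcal N\rangle_\tau\asymp\langle L\rangle_\tau$. The limit measure has density proportional to $1/|u|$ on $\{v=0\}$. Its support contains the origin, which is not flat.

### 4.3 Losses That Are Not Analytic

Without analyticity, a pointwise version of the linear law still straightens the valley. So does any bound satisfying Osgood's condition.

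**Proposition 5.** *Let $L\ge0$ be $C^2$, and suppose that $\nabla^2L\succeq-\omega(L)I$ on $K$. Assume that $\omega$ is continuous, positive on $(0,\infty)$, and satisfies $\int_0^1d\ell/\omega(\ell)=\infty$. If two points are joined by a rectifiable path in $\mathcal M$, then the segment between them lies in $\mathcal M$.*

*Proof.* Parametrize the path by $s\in[0,1]$ with Lipschitz constant $\Lambda$. Evolve it by the heat equation $\partial_t\Gamma=\partial_s^2\Gamma$ with fixed endpoints. The solution stays in $K$, satisfies $|\partial_s\Gamma|\le\Lambda$, and converges to the segment. The function $z=L\circ\Gamma$ vanishes at $t=0$ and at both ends, and
$$\partial_tz-\partial_s^2z=-\partial_s\Gamma^{\mathrm T}(\nabla^2L)\,\partial_s\Gamma\le\Lambda^2\omega(z).$$
Let $m_\varepsilon$ solve $m'=(\Lambda^2+1)\omega(m)$ with $m(0)=\varepsilon$. At a first contact between $z$ and $m_\varepsilon$, we would have $\partial_tz\ge m_\varepsilon'$ and $\partial_s^2z\le0$, contradicting the display. So $z<m_\varepsilon$. The condition on $\omega$ implies that $m_\varepsilon\to0$ uniformly on bounded time intervals as $\varepsilon\to0$. Hence $z\equiv0$. ∎

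This covers $\omega(\ell)=C\ell$, and also $\omega(\ell)=C\ell\log(1/\ell)$ near zero. It fails for any higher power of the logarithm. Indeed, any closed subset of $K$ is the zero set of a small smooth function $F\ge0$. For each $k\ge1$, the smooth loss $L=\exp(-F^{-k})$ then satisfies $\nabla^2L\succeq-CL\log^{1+1/k}(1/L)\,I$ on $K$.

## 5 Conclusion

For an analytic loss under small isotropic noise, negative curvature can be proportional to the loss only if the valley is flat where the noise settles. On bounded valleys without isolated points it is larger by a power, and the exponent we obtain cannot be improved in general. On regular valleys, the leading term measures the bending of the valley. When that term is absent, the slope of the linear law bounds the rate at which SGD lowers the trace. It remains open whether Theorem 1 extends to Hessian-aligned noise at singular minima.

## A Appendix

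### A.1 Definable Sets

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an}}$. It contains the semialgebraic sets and the restrictions of analytic functions to compact balls, and it is closed under first-order definitions. We use the following standard facts (van den Dries and Miller, 1996; Coste, 2000).

1. A definable map on a subset of $\mathbb R^N$ is $C^1$ on an open set whose complement in the domain has dimension less than $N$.
2. A nonempty definable set of dimension $k$ has positive $\mathcal H^k$ measure. Outside a subset of smaller dimension, which is $\mathcal H^k$-null, it is locally a $k$-dimensional $C^1$ submanifold.
3. In a definable family, the discrete members are finite and have uniformly bounded cardinality.
4. A point in the closure of a definable set $X$ is the value at $0$ of an analytic arc that lies in $X$ for small positive parameter.
5. If $f$ is continuous and definable on a compact definable set, there is a homeomorphism $\phi$ from a finite simplicial complex onto that set such that $f\circ\phi$ is affine on each simplex.

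### A.2 Proof of Lemma 1

(i) This is a uniform Bernstein inequality of a known type (Roytwarf and Yomdin, 1997), and we include a short proof. There is nothing to prove when $g\equiv0$. On the remaining pairs $(x,y)$, the ratio $R=\max|g''|/\max g$ is definable.

Suppose $R$ is unbounded. Fact 4, applied to the graph of $1/(1+R)$, gives an analytic arc $(x(s),y(s))$ along which $R\to\infty$ as $s\downarrow0$. The function
$$G(s,t)=L\big((1-t)x(s)+t\,y(s)\big)$$
is analytic near $\{0\}\times[0,1]$ and is not identically zero. Let $j$ be the least integer with $\partial_s^jG(0,\cdot)\not\equiv0$. Then $s^{-j}G(s,\cdot)$ converges in $C^2[0,1]$ to a nonzero function. So $R$ has a finite limit along the arc, a contradiction.

(ii) Apply Fact 5 to $L$ on $K$. Since $L\ge0$, the valley corresponds to the subcomplex spanned by the vertices where $L=0$. A finite complex has finitely many path components and is uniformly locally path connected. The same holds for $\mathcal M$, because $\phi$ and $\phi^{-1}$ are uniformly continuous.

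Let $\ell_1$ be the smallest positive value of $L$ at a vertex. If $L(x)\le a<\ell_1$, the barycentric coordinates of $\phi^{-1}(x)$ put total weight at most $a/\ell_1$ on vertices of positive loss. Shrink these weights proportionally to zero, and rescale the others to keep the sum equal to one. This gives a path from $x$ to some $x'\in\mathcal M$ along which $L$ does not increase. Its diameter tends to zero with $a$, uniformly in $x$.

If $y\in\mathcal M$ is close to $x$, it is also close to $x'$, and a path of small diameter in $\mathcal M$ joins $x'$ to $y$. Concatenating the two paths proves the claim. ∎
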